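# Exceptional Families and a Sharp Solvability Threshold for Gaussian Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality without an exceptional family is solvable, and the converse holds for pseudomonotone mappings. We show that this criterion also locates the exact solvability threshold of large Gaussian problems, which need not be monotone. Let the recession cone $K$ of a closed convex set $X$ have statistical dimension $\delta$. Let $F$ be continuous and sufficiently close at infinity to $\lambda x-Gx$, where $\lambda\ge0$ and $G$ has independent standard normal entries. Exclude a window $|\lambda-\sqrt\delta|<\varepsilon\sqrt\delta$, with $\varepsilon$ fixed, and an event whose probability is exponentially small in $\delta$. If $\lambda>\sqrt\delta$, there is no exceptional family, and the problem is solvable for every constant term. If $\lambda<\sqrt\delta$ and $K$ satisfies an orientation condition, valid for every subcone of a self-dual cone, then there is an exceptional family, and some constant term makes the problem unsolvable. Under the same condition, all the cone eigenvalues of $G$ lie in the window. For affine problems on a self-dual cone with an independent Gaussian constant term, the number of solutions is zero below the window and one above it.

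**Key Words.** Variational inequalities, complementarity problems, exceptional families, cone eigenvalues, statistical dimension, phase transitions.

## 1. Introduction

A variational inequality with a continuous mapping is solvable on every nonempty compact convex set. On an unbounded set, one has to control the mapping at infinity, and many hypotheses have been devised for this purpose (Refs. 1–2). Following the work of Smith (Ref. 3) and of Isac, Bulavski, and Kalashnikov (Ref. 4) on complementarity problems, Zhao, Han, and Qi (Ref. 5) defined exceptional families on convex sets. They proved that a problem without such a family is solvable, that many classical hypotheses exclude such families, and that the criterion is necessary as well for pseudomonotone mappings.

Later authors treated quasimonotone mappings (Ref. 6), characterized the absence of regular exceptional families (Ref. 7), and found further existence conditions for nonmonotone problems (Refs. 8–9). In general, however, a solution and an exceptional family can coexist (Ref. 3). Two questions therefore remain. How far beyond the classical hypotheses does the criterion reach? How often does it miss a solvable problem?

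We answer both questions for mappings that are close at infinity to $\lambda x-Gx$, where $\lambda\ge0$ and $G$ has independent standard normal entries. The answer depends on the statistical dimension $\delta$ of the recession cone of the feasible set. The statements that follow hold outside a window of any fixed relative width around $\sqrt\delta$, with a failure probability exponentially small in $\delta$.

Above $\sqrt\delta$, there is no exceptional family, whatever the cone. Suppose next that the cone is oriented in the sense of Definition 3.1, as it is whenever the feasible set lies in the nonnegative orthant or in another self-dual cone. Then the absence of an exceptional family, solvability for every constant term, and the inequality $\lambda>\sqrt\delta$ are equivalent (Theorem 3.2). Moreover, the whole cone spectrum of $G$ is concentrated at $\sqrt\delta$ (Corollary 3.1).

For affine problems on a cone, we also count solutions (Theorem 4.1). Below the threshold, on an oriented cone, a problem with a Gaussian constant term has no solution. In particular, a large linear complementarity problem with standard Gaussian data is solvable only with exponentially small probability, although its expected number of solutions is one. Above the threshold, if $\delta$ is proportional to the dimension, each fixed constant term gives exactly one solution.

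The closest earlier results are as follows. Amelunxen, Lotz, McCoy, and Tropp (Ref. 10) showed that the statistical dimension locates the phase transitions of random convex programs. Their theory rests on convexity, which is absent here. For the orthant in $R^n$ and a positive constant term, our problem describes the uninvadable equilibria of a random Lotka–Volterra system. In that case, the critical value $\sqrt{n/2}$ was predicted by methods of statistical physics (Refs. 11–13). The rigorous analysis of Ref. 14 assumes, in our notation, that $\lambda>\sqrt{2n}$, which is the monotone range. Montanari and Richard (Ref. 15) found the largest cone eigenvalue of a symmetric Gaussian matrix on the orthant. To our knowledge, the threshold for general convex sets, the nonexistence theorem, and the concentration of the whole cone spectrum are new.

Our main tool is the Gordon comparison inequality (Refs. 16–17). In the absence of convexity, it can only show that a system has no solution. We use it in this way on both sides of the threshold, and degree theory supplies the existence statements.

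Section 2 reduces the question to estimates for a residual on the recession cone. Section 3 proves these estimates and the main equivalence. Section 4 counts the solutions of complementarity problems, and Section 5 concludes.

## 2. Exceptional Families and Cone Eigenvalues

Let $X\subset R^n$ be an unbounded closed convex set, and let $F:X\to R^n$ be continuous. Problem VI$(X,F)$ asks for a point $x\in X$ with $(y-x)^TF(x)\ge0$ for all $y\in X$. In terms of the normal cone, this reads $-F(x)\in N_X(x)$.

Let $K$ be the recession cone of $X$ and $K^\circ$ its polar cone. Let $P$ and $Q$ be the Euclidean projections on $K$ and $K^\circ$, and put $B_K=\{x\in K:\|x\|\le1\}$. We use the standard relations
$$z=Pz+Qz,\qquad (Pz)^TQz=0,\qquad \|Pz\|=\max_{x\in B_K}z^Tx. \tag{1}$$
Since $x+K\subset X$, we have $N_X(x)\subset K^\circ$ for every $x\in X$.

**Definition 2.1.** See Ref. 5. A sequence $\{x^k\}\subset X$ is an exceptional family for VI$(X,F)$ if $\|x^k\|\to\infty$ and there are numbers $\mu_k>0$ with
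$$-F(x^k)-\mu_kx^k\in N_X(x^k).$$

In Ref. 5, the set $X$ is given by differentiable constraints satisfying the Slater condition, and the normal vector is written with multipliers.

Fix a square matrix $G$ and a real number $\lambda$. We measure the deviation of $F$ from $\lambda I-G$ by
$$\ell(F)=\limsup_{x\in X,\ \|x\|\to\infty}\|F(x)-\lambda x+Gx\|/\|x\|,$$
and we assume that this number is finite. It does not change when a constant is added to $F$.

**Definition 2.2.** Let
$$\mathcal N=\{(x,w):x\in K,\ \|x\|=1,\ w\in K^\circ,\ x^Tw=0\},$$
$$\operatorname{res}(\lambda,a)=\min_{(x,w)\in\mathcal N}\|Gx+a-\lambda x-w\|,\qquad a\in R^n.$$
The number $\lambda$ is a $K$-eigenvalue of $G$ if $\operatorname{res}(\lambda,0)=0$.

For the orthant, these are the Pareto eigenvalues of Ref. 18. The next two results use familiar recession and degree arguments; compare Refs. 2 and 8.

**Lemma 2.1.** Let $b\in R^n$, $x^k\in X$, and $\mu_k,\tau_k\ge0$. Suppose that $\|x^k\|\to\infty$, that $\tau_k/\|x^k\|\to t<\infty$, and that
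$$\tau_kb-F(x^k)-\mu_kx^k\in N_X(x^k). \tag{2}$$
Then $\{\mu_k\}$ is bounded, and each of its cluster points $\mu$ satisfies $\operatorname{res}(\lambda+\mu,tb)\le\ell(F)$.

**Proof.** Let $w^k$ be the vector in (2) divided by $\|x^k\|$. For a fixed $x^0\in X$, we have $(x^k-x^0)^Tw^k\ge0$. Since $F(x^k)=O(\|x^k\|)$, this bounds $\mu_k$. Pass to a subsequence along which $\mu_k\to\mu$, $x^k/\|x^k\|\to x\in K$, and $w^k\to w\in K^\circ$. The same inequality gives $x^Tw\ge0$, so $(x,w)\in\mathcal N$. By the definition of $w^k$,
$$\|Gx+tb-(\lambda+\mu)x-w\|\le\ell(F).\qquad\square$$

**Theorem 2.1.**

(a) Suppose that $\operatorname{res}(\lambda',0)>\ell(F)$ for all $\lambda'\ge\lambda$. Then VI$(X,F)$ has no exceptional family, and its solution set is nonempty and compact.

(b) Suppose that $b\notin K^\circ$ and $\operatorname{res}(\lambda,tb)>\ell(F)$ for all $t\ge0$. Then VI$(X,F)$ has an exceptional family, and VI$(X,F-\tau b)$ has no solution for all large $\tau$.

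**Proof.** In both cases, the solution set of VI$(X,F)$ is closed, and it is bounded by Lemma 2.1. Let $P_X$ be the projection on $X$, and put
$$H(x,s)=x-P_X\big(s[x-F(P_Xx)]\big),\qquad 0\le s\le1.$$
For $s>0$, the zeros of $H(\cdot,s)$ are the points $x\in X$ with $-F(x)-(1/s-1)x\in N_X(x)$. If there is no exceptional family, the zeros of $H$ are therefore bounded. In that case, $H(\cdot,1)$ has degree one on large balls, because $H(x,0)=x-P_X0$.

(a) Lemma 2.1 excludes exceptional families. Hence, the degree is one, and a solution exists.

(b) We claim that the pairs $(x,\tau)$ such that $\tau\ge0$ and $x$ solves VI$(X,F-\tau b)$ form a bounded set. Otherwise, take such pairs with $\|x^k\|+\tau_k\to\infty$. If $\|x^k\|=o(\tau_k)$, then dividing the inclusion $\tau_kb-F(x^k)\in K^\circ$ by $\tau_k$ gives $b\in K^\circ$ in the limit. If not, Lemma 2.1 applies to a subsequence and gives $\operatorname{res}(\lambda,tb)\le\ell(F)$ for some $t\ge0$. Both conclusions contradict the hypothesis.

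Thus, there is no solution for large $\tau$, and the homotopy in $\tau$ shows that $H(\cdot,1)$ has degree zero on large balls. Consequently, an exceptional family exists. $\square$

## 3. Conditions for Existence and Nonexistence of an Exceptional Family

From now on, $K\ne\{0\}$ is a fixed closed convex cone, and $G$ has independent standard normal entries. The letters $g,h$ denote independent standard Gaussian vectors, and
$$g_\theta=g\cos\theta+h\sin\theta.$$

**Definition 3.1.** Put
$$\delta=E\|Pg\|^2,\qquad \omega=\sqrt\delta,\qquad m=E\,Pg\in K.$$
The number $\delta$ is the statistical dimension of $K$ (Ref. 10). For $\kappa\in(0,1)$, we call $K$ $\kappa$-oriented if $\|m\|^2\ge\kappa\delta$.

A subspace has $m=0$, so this condition keeps $K$ away from subspaces. The quantity $\|m\|^2$ also appears in variance bounds for conic intrinsic volumes (Ref. 19).

We say that an event holds *with high probability* if its probability is at least $1-C\exp(-c\delta)$. The constants $c,C>0$ depend only on those of the parameters $\varepsilon,\kappa,\eta$ that occur in the statement. In particular, they do not depend on $n$, $K$, $\lambda$, or $b$. Since $C$ can be enlarged, we may assume in the proofs that $\delta$ is large.

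We use the following concentration property (Ref. 20). An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and it differs from its mean by more than $s$ with probability at most $2\exp(-s^2/2L^2)$.

The projection $P$ is nonexpansive and is the gradient of the convex function $\|Pz\|^2/2$. Hence, its derivative $D(z)$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.

**Lemma 3.1.** For every angle $\theta$,
$$E\,(Pg)^TPg_\theta\ \ge\ \delta\cos\theta+\|m\|^2(1-\cos\theta)^2/2. \tag{3}$$
If $x^Ty\ge0$ for all $x,y\in K$, then $K$ is $(1/4)$-oriented. This applies to every subcone of a self-dual cone.

**Proof.** Expand $Pg$ in Hermite polynomials, and let $a_j$ be the mean squared norm of the component of degree $j$. With $\alpha=\cos\theta$, we have
$$a_0=\|m\|^2,\qquad \sum_j a_j=\delta,\qquad E\,(Pg)^TPg_\theta=\sum_j a_j\alpha^j.$$
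Gaussian integration by parts gives
$$\sum_j ja_j=E\operatorname{tr}D(g)^2\le E\operatorname{tr}D(g)=E\,g^TPg=\delta. \tag{4}$$
For $j\ge1$, we have
$$\alpha^j-\alpha\ge(1-j)(1-\alpha^2)/2.$$
Indeed, the left side is nonnegative if $\alpha\le0$. If $\alpha\ge0$, use $\alpha-\alpha^j\le(j-1)\alpha(1-\alpha)$ and $\alpha\le(1+\alpha)/2$. For $j=0$, the left side exceeds the right side by $(1-\alpha)^2/2$. Multiplying by $a_j$, summing, and using (4), we obtain (3).

Under the last hypothesis, the choice $\theta=\pi$ gives $\sum_j(-1)^ja_j\ge0$. Since $(-1)^j\le2j-3$ for $j\ge1$, it follows that
$$0\le4a_0+\sum_{j\ge0}(2j-3)a_j\le4\|m\|^2-\delta.\qquad\square$$

The next lemma is a standard form of the Gordon inequality; compare Ref. 17.

**Lemma 3.2.** Let $T$ be a fixed set of pairs $(x,y)\in R^n\times R^n$ with $\|x\|=1$, and let $s>0$. Then
$$\Pr\Big\{\inf_T\|Gx-y\|<s\Big\}\le2\Pr\Big\{\inf_T\big(\|g-y\|-h^Tx\big)<s\Big\}.$$

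**Proof.** Let $U_{ij},V_{ij}$ be finite centered Gaussian arrays. Suppose that $EU_{ij}U_{kl}\ge EV_{ij}V_{kl}$, with equality when $i=k$. The theorem of Gordon (Ref. 16) states that, for arbitrary numbers $c_{ij}$,
$$\Pr\{\min_i\max_j(U_{ij}-c_{ij})<s\}\le\Pr\{\min_i\max_j(V_{ij}-c_{ij})<s\}.$$
Take points $(x^i,y^i)\in T$, unit vectors $u^j$, and an independent standard normal variable $\gamma$. Put
$$U_{ij}=(u^j)^TGx^i+\gamma,\qquad V_{ij}=g^Tu^j-h^Tx^i,\qquad c_{ij}=(u^j)^Ty^i.$$
The covariances differ by $[1-(u^j)^Tu^l][1-(x^i)^Tx^k]$, so the theorem applies. Restricting to $\gamma\le0$ removes $\gamma$ at the cost of the factor 2. Apply the result with $s'<s$. Let the $u^j$ and then the $(x^i,y^i)$ exhaust countable dense sets, and finally let $s'\uparrow s$. $\square$

We call a vector $b$ *admissible* if either it is fixed and $b^Tm\ge0$, or it is a standard Gaussian vector independent of $G,g,h$.

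**Lemma 3.3.** Let $\eta\in(0,1/10)$. Let $\Theta$ be a set of at most $7/\eta$ angles, containing $0$, such that every angle is within $\eta$ of $\Theta$ modulo $2\pi$. Let $b$ be fixed or independent of $g,h$. With high probability, the following hold for all $\theta\in\Theta$:

(E1) $\big|\|Pg_\theta\|-\omega\big|\le\eta\omega$;

(E2) $\|Pg-Pg_\theta\|^2\le2\delta(1-\cos\theta)-\|m\|^2(1-\cos\theta)^2+\eta\delta$;

(E3) for each $x\in B_K$, there is $x'\in B_K$ with $b^Tx'\ge b^Tx$ and $g^Tx'\ge g_\theta^Tx-\eta\omega$.

If $b$ is admissible, then with high probability we also have:

(E4) there is $x''\in B_K$ with $b^Tx''\ge0$ and $g^Tx''\ge(1-\eta)\omega$.

**Proof.** Property (E1) follows from concentration, since $\omega-1\le E\|Pg\|\le\omega$. The function $\|Pg-Pg_\theta\|$ is 2-Lipschitz in $(g,h)$, so (E2) follows from (3) and concentration.

For (E3), condition on $b$. For $\gamma$ in the compact interval $\Gamma=\{b^Tx:x\in B_K\}$, define
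$$S_\gamma(y)=\max\{y^Tx:x\in B_K,\ b^Tx\ge\gamma\},\qquad \bar S(\gamma)=ES_\gamma(g).$$
The function $S_\gamma(y)$ is 1-Lipschitz in $y$. In $\gamma$, it is nonincreasing, concave, and upper semicontinuous, hence continuous on $\Gamma$. Thus, $\bar S$ is nonincreasing, concave, and continuous, with values in $[0,\omega]$.

Divide $\Gamma$ into at most $1+3/\eta$ intervals, on each of which $\bar S$ varies by at most $\eta\omega/3$. With high probability, $|S_\gamma(g_\theta)-\bar S(\gamma)|\le\eta\omega/6$ at all their endpoints and for all $\theta\in\Theta$. By monotonicity,
$$|S_\gamma(g_\theta)-\bar S(\gamma)|\le\eta\omega/2,\qquad\forall\gamma\in\Gamma,\ \theta\in\Theta. \tag{5}$$
Taking $\gamma=b^Tx$ and comparing the angles $\theta$ and $0$ proves (E3).

For (E4), first let $b$ be fixed with $b^Tm\ge0$, and fix $t\ge0$. By convexity,
$$E\|P(g+tb)\|^2\ge\delta+2tb^Tm\ge\delta.$$
Since $\|P(g+tb)\|$ has variance at most one, it is at least $\omega-3$ with probability at least $3/4$. This event meets the event (5). By (1), $\|P(g+tb)\|\le\max_\gamma[S_\gamma(g)+t\gamma]$. We obtain the deterministic inequality
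$$\max_{\gamma\in\Gamma}[\bar S(\gamma)+t\gamma]\ge\omega-3-\eta\omega/2.$$
By the minimax theorem, the infimum of the left side over $t\ge0$ is $\max_{\gamma\ge0}\bar S(\gamma)=\bar S(0)$. Concentration of $S_0(g)$ now gives (E4).

Finally, let $b$ be Gaussian. Put $\phi=\eta/4$, $y=g\cos\phi+b\sin\phi$, and $x''=Py/\|Py\|$. Let $\eta'>0$ be small in terms of $\eta$. With high probability, $\|Py\|$, $\|Pg\|$, and $\|Pb\|$ are all within $\eta'\omega$ of $\omega$. Then (1) gives
$$b^Tx''\sin\phi\ge[1-\eta'-(1+\eta')\cos\phi]\,\omega\ge0,$$
$$g^Tx''\cos\phi\ge[1-\eta'-(1+\eta')\sin\phi]\,\omega\ge(1-\eta)\omega.\qquad\square$$

We can now prove the basic estimates.

**Theorem 3.1.** Let $\varepsilon,\kappa\in(0,1)$. The following statements hold with a constant $c_0>0$ that depends only on $\varepsilon$ in (a), and only on $\varepsilon,\kappa$ in (b).

(a) Let $b\in R^n$ be fixed. With high probability, for all $\lambda\ge(1+\varepsilon)\omega$, $t\ge0$, and $(x,w)\in\mathcal N$,
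$$\|Gx+tb-\lambda x-w\|\le c_0\omega\quad\text{implies}\quad tb^Tx>\lambda-(1+\varepsilon/2)\omega.$$
In particular, $\operatorname{res}(\lambda,0)>c_0\omega$ for all $\lambda\ge(1+\varepsilon)\omega$.

(b) Let $K$ be $\kappa$-oriented, and let $b$ be admissible. With high probability, $\operatorname{res}(\lambda,tb)>c_0\omega$ for all $0\le\lambda\le(1-\varepsilon)\omega$ and $t\ge0$, and also for all $\lambda<0$ with $t=0$.

**Proof.** Let $T$ consist of the pairs $(x,\lambda x+w-tb)$ with $(x,w)\in\mathcal N$ and with $(\lambda,t)$ in the stated range. In case (a), we require in addition that
$$tb^Tx\le\lambda-(1+\varepsilon/2)\omega. \tag{6}$$
Let $\eta\le\varepsilon^2$ be small, and put $c_0=\eta/2$. Apply Lemma 3.2 with $s=\eta\omega$, conditionally on $b$ if $b$ is random. It suffices to show that, on the event of Lemma 3.3, no choice of the parameters satisfies
$$\|\lambda x+w-tb-g\|<h^Tx+\eta\omega. \tag{7}$$

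Suppose that (7) holds. The rest of the argument is deterministic. Dividing $g,h,m,w,\lambda,t$ by $\omega$, we may take $\omega=1$. All constants in the symbols $O(\cdot)$ are absolute. Put
$$z=g+tb,\qquad R=\|Pz\|,\qquad \beta=tb^Tx,\qquad \xi=g^Tx,\qquad \rho=[\xi^2+(h^Tx)^2]^{1/2}.$$
Choose $\theta\in\Theta$ within $\eta$ of the polar angle of $(\xi,h^Tx)$. Then $\rho\cos\eta\le g_\theta^Tx\le1+\eta$ by (E1). Hence,
$$\rho\le1+O(\eta),\qquad g_\theta^Tx=\rho+O(\eta),\qquad \xi=\rho\cos\theta+O(\eta). \tag{8}$$
By (1) and (E3),
$$R\ge z^Tx'\ge\rho+\beta-O(\eta). \tag{9}$$
Since $x^Tw=0$ and $(Pz)^TQz=0$, we have the identity
$$\|\lambda x+w-z\|^2=\lambda^2+R^2-2\lambda x^Tz+\|w-Qz\|^2-2w^TPz.$$
Here, $w^TPz\le0$ and $\|w-Qz\|\ge|x^TQz|$. Squaring (7), we therefore obtain
$$\lambda^2+R^2-2\lambda(\xi+\beta)+(x^TQz)^2\le\rho^2-\xi^2+O(\eta). \tag{10}$$

(a) Put $d=R-\xi-\beta$. We have $d\ge0$ by (1), and $\rho-\xi\le d+O(\eta)$ by (9). Thus,
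$$\rho^2-\xi^2\le2\rho(\rho-\xi)\le2\rho d+O(\eta).$$
The first three terms of (10) add up to $(\lambda-R)^2+2\lambda d$. It follows that
$$(\lambda-R)^2+2(\lambda-\rho)d\le O(\eta).$$
For small $\eta$, we have $\lambda-\rho\ge\varepsilon/2$. Hence, $R=\lambda+O(\sqrt\eta)$ and $d=O(\eta/\varepsilon)=O(\sqrt\eta)$. Therefore,
$$\beta=R-\xi-d\ge\lambda-1-O(\sqrt\eta),$$
which contradicts (6) for small $\eta$.

(b) By (E4), $R\ge z^Tx''\ge1-\eta$. Put $u=R-\rho$ and $\lambda_+=\max\{\lambda,0\}$. By (8) and (9),
$$u\ge-O(\eta),\qquad \beta\le u+O(\eta). \tag{11}$$
Since $\beta=0$ when $\lambda<0$, we have $\lambda\beta\le\lambda_+u+O(\eta)$ in all cases. Thus, (10) gives
$$(\lambda-\xi)^2+u(R+\rho-2\lambda_+)+(x^TQz)^2\le O(\eta). \tag{12}$$

If $\rho<\lambda_+$, then $\xi\le\rho<\lambda$. The first two terms of (12) are then at least
$$(\lambda-\rho)^2+(R-\rho)(R+\rho-2\lambda)=(R-\lambda)^2\ge(\varepsilon-\eta)^2,$$
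which is impossible for small $\eta$. Hence, $\rho\ge\lambda_+$ and $R+\rho-2\lambda_+\ge\varepsilon/2$. The middle term of (12) is at least $-O(\eta)$, by (11) and because $u<0$ forces $R<\rho\le2$. It follows from (12) that $u$, $\lambda-\xi$, and $x^TQz$ are all $O(\sqrt\eta)$. Using (8) and (11), we conclude that
$$R=1+O(\sqrt\eta),\qquad \rho=1+O(\sqrt\eta),\qquad \cos\theta\le1-\varepsilon/2, \tag{13}$$
$$x^TPz=\xi+\beta-x^TQz\le\cos\theta+O(\sqrt\eta). \tag{14}$$

For $v\in R^n$ and $y\in B_K$, the inequality $y^TQv\le0$ gives
$$\|Pv-y\|^2\le\|Pv\|^2-2v^Ty+1.$$
Apply this to the pairs $(g_\theta,x)$, $(g,x'')$, and $(z,x'')$. By (E1), (E4), (8), and (13), each right side is $O(\sqrt\eta)$. Hence, $\|Pg_\theta-x\|$ and $\|Pg-Pz\|$ are $O(\eta^{1/4})$, and (14) becomes
$$(Pg_\theta)^TPg\le\cos\theta+O(\eta^{1/4}).$$
On the other hand, (E1), (E2), (13), and the orientation of $K$ give
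$$(Pg_\theta)^TPg\ge\cos\theta+\kappa\varepsilon^2/8-O(\eta).$$
These inequalities are incompatible for small $\eta$. $\square$

Our main result follows.

**Theorem 3.2.** Let $\varepsilon,\kappa\in(0,1)$. There is $c_0=c_0(\varepsilon,\kappa)>0$ with the following property. Let $K$ be $\kappa$-oriented. Then, with high probability, the three conditions below are equivalent, simultaneously for all $\lambda\ge0$ with $|\lambda-\sqrt\delta|\ge\varepsilon\sqrt\delta$, all closed convex sets $X$ with recession cone $K$, and all continuous $F:X\to R^n$ with $\ell(F)\le c_0\sqrt\delta$:

(C1) VI$(X,F-q)$ has a solution for every $q\in R^n$;

(C2) VI$(X,F)$ has no exceptional family;

(C3) $\lambda>\sqrt\delta$.

The implications from (C3) to (C1) and (C2) do not require $K$ to be oriented.

**Proof.** Take the events of Theorem 3.1(a) with $b=0$ and of Theorem 3.1(b) with $b=m$, and the smaller of the two constants $c_0$. If (C3) holds, Theorem 2.1(a) applies to every mapping $F-q$ and gives (C1) and (C2). If (C3) fails, Theorem 2.1(b) applies with $b=m$, since a nonzero vector of $K$ does not belong to $K^\circ$. Then both (C1) and (C2) fail. $\square$

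The event in this theorem depends only on $G$ and $K$. Thus, the set $X$ and the nonlinear part of $F$ may be chosen after $G$ is known.

**Corollary 3.1.** Let $\varepsilon\in(0,1)$, and let $K$ be $\kappa$-oriented. With high probability, $G$ has a $K$-eigenvalue, and all its $K$-eigenvalues lie between $(1-\varepsilon)\sqrt\delta$ and $(1+\varepsilon)\sqrt\delta$.

**Proof.** Theorem 3.1 excludes all other values. By Theorem 3.2, the mapping $F(x)=-Gx$ has an exceptional family on $K$. Lemma 2.1 then yields a $K$-eigenvalue. $\square$

The first example below shows that the orientation hypothesis cannot be dropped. The second compares the criterion with the classical hypotheses. Both use the fact that the largest real eigenvalue of $G$, divided by $\sqrt n$, tends to one in probability (Ref. 21).

**Example 3.1.** Let $X=K=R^n$ and $F(x)=-Gx$, so that $m=0$. Condition (C1) holds almost surely. With probability tending to one, $G$ has a positive eigenvalue, and the multiples of a corresponding eigenvector form an exceptional family.

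**Example 3.2.** Let $X=R^n_+$, so that $\delta=n/2$. Let $F(x)=\lambda x-Gx-b$, where $\lambda/\sqrt n$ is a fixed number in $(1/\sqrt2,1)$. By Ref. 15, the maximum of $x^TGx/\sqrt n$ over nonnegative unit vectors tends to one in probability. Hence, with probability tending to one, there is $d\ge0$ with $d^T(\lambda I-G)d<0$. Along the ray generated by $d$, we have $(x-x^0)^TF(x)\to-\infty$, uniformly for $x^0$ in bounded sets.

This violates the Harker–Pang, Karamardian, and coercivity conditions. It also rules out the properness criteria of Ref. 5 for quasimonotone and pseudomonotone mappings, since these imply $(x-x^0)^TF(x)\ge0$ for all large $x\in X$. Moreover, $\lambda I-G$ has a negative eigenvalue, so $F$ is neither a P-function nor uniformly diagonally dominant. Thus, all the sufficient conditions of Ref. 5, Section 3, fail. Nevertheless, by Theorem 3.2, there is no exceptional family.

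## 4. Number of Solutions of Complementarity Problems

We now take $X=K$ and $F(x)=\lambda x-Gx-b$. The variational inequality becomes
$$x\in K,\qquad Gx+b-\lambda x\in K^\circ,\qquad x^T(Gx+b-\lambda x)=0. \tag{15}$$
To prove uniqueness, we show that every solution has index $+1$. We use the Kac–Rice formula, which was applied to equilibria on the orthant in Ref. 13, together with the following lemma.

**Lemma 4.1.** Let $\chi,\kappa\in(0,1)$ and $\lambda\ge\sqrt{\kappa n}$. Let $D_0$ be a symmetric matrix of order at most $n$, with eigenvalues in $[0,1]$ and $\operatorname{tr}D_0\le\chi^2\lambda^2$. Let $G_0$ be a standard Gaussian matrix of the same order, and put $L=I-D_0G_0/\lambda$. With probability at least $1-C\exp(-cn)$, we have $\det L>0$ and $\|L^{-1}\|\le C$. The constants depend only on $\chi,\kappa$.

**Proof.** Let $\zeta>0$ be small, and put $\chi'=(1+\chi)/2$. Let $T$ consist of the pairs $(y,u)$ such that $\|y\|=1$ and $\|y-\mu D_0u\|<\zeta$ for some $\mu\in[0,1/\lambda]$. Outside an event of probability $C\exp(-cn)$,
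$$\|h\|\le2\sqrt n,\qquad \|D_0g\|,\|D_0h\|\le\chi'\lambda,\qquad |h^TD_0g|\le\zeta\lambda^2.$$
Suppose then that $(y,u)\in T$ and that $v=u-g$ satisfies $\|v\|<h^Ty+\zeta\lambda$. Since
$$h^Ty\le2\zeta\sqrt n+\zeta\lambda+\chi'\|v\|,$$
we obtain $\|v\|\le C_1\zeta\lambda$, where $C_1$ depends only on $\chi,\kappa$. Hence,
$$1=\|y\|\le\zeta+\chi'+C_1\zeta,$$
which is false for small $\zeta$.

By Lemma 3.2, with the stated probability, no pair $(y,G_0y)$ belongs to $T$. The least singular value of $I-\mu D_0G_0$ is then at least $\zeta$ for all $\mu\in[0,1/\lambda]$. This bounds $\|L^{-1}\|$, and continuity in $\mu$ gives $\det L>0$. $\square$

**Theorem 4.1.** Let $\varepsilon,\kappa\in(0,1)$, and let $\lambda$ be fixed.

(a) Suppose that $K$ is $\kappa$-oriented and $0\le\lambda\le(1-\varepsilon)\sqrt\delta$. Let $b$ be an independent standard Gaussian vector, or a fixed vector with $b^Tm\ge0$ and $b\notin K^\circ$. With high probability, problem (15) has no solution.

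(b) Suppose that $\delta\ge\kappa n$ and $\lambda\ge(1+\varepsilon)\sqrt\delta$. Let $b$ be any vector that is fixed or independent of $G$. With high probability, problem (15) has exactly one solution.

**Proof.** (a) A nonzero solution $x$ would give $\operatorname{res}(\lambda,b/\|x\|)=0$, contrary to Theorem 3.1(b). The origin is a solution only if $b\in K^\circ$, that is, $Pb=0$. For Gaussian $b$, this is excluded by the concentration of $\|Pb\|$.

(b) We may assume that $b$ is fixed. The relations $z=Gx+b$ and $x=Pz/\lambda$ put the solutions of (15) in one-to-one correspondence with the zeros of
$$\Phi(z)=z-GPz/\lambda-b.$$
Let $\mathcal A$ be the event that $\|G\|\le3\sqrt n$ and that the conclusion of Theorem 3.1(a) holds. It has high probability.

If $\lambda>3\sqrt n$, the contraction principle proves the assertion on $\mathcal A$. If $b\in K^\circ$, the origin is a solution, and on $\mathcal A$ there is no other, because $b^Tx\le0$ on $K$. We therefore assume that
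$$\sqrt{\kappa n}\le\lambda\le3\sqrt n,\qquad Pb\ne0.$$
Every zero of $\Phi$ then has $Pz\ne0$.

*Step 1. Location of the Zeros.* For $z$ with $Pz\ne0$, write
$$r=\|Pz\|/\lambda,\qquad x=Pz/\|Pz\|,\qquad \beta=b^Tx/r.$$
The equation $\Phi(z)=0$ reads $Gx+b/r=\lambda x+Qz/r$. On $\mathcal A$, all zeros therefore lie in the nonrandom set
$$Z=\{z:Pz\ne0,\ \beta\ge\varepsilon\lambda/4,\ \|z-b\|\le3r\sqrt n\}.$$
For $z\in Z$, we have
$$\varepsilon\lambda r/4\le\|Pb\|\le\|Pz\|+\|z-b\|\le6r\sqrt n.$$
Thus, $r$ ranges over an interval $[r_1,r_2]$ with $r_2/r_1\le C$.

On $\mathcal A$, the zeros of the homotopy $z-s(GPz/\lambda+b)$, $0\le s\le1$, are bounded. Indeed, an unbounded sequence would give a unit vector $z$ with $z=sGPz/\lambda$, and $\lambda/s\ge\lambda$ would be a $K$-eigenvalue. Hence, $\Phi$ has degree one on large balls.

*Step 2. Counting Formula.* Let $\Delta(z)=\det(I-D(z)G/\lambda)$, which equals $\det\Phi'(z)$. Let $\varphi_r$ be the density of the normal distribution $N(0,r^2I)$. For a nonnegative Borel function $f$,
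$$E\sum_{\Phi(z)=0}f(z,G)=\int_{Pz\ne0}\varphi_r(z-b)\,E\big[f(z,G)|\Delta(z)|\ \big|\ \Phi(z)=0\big]\,dz. \tag{16}$$

To justify this for our nonsmooth mapping, partition the domain according to the first index $i$ with $(Pz)_i\ne0$. Fix all columns of $G$ except the $i$th column $y$. Then
$$\Phi(z)=[(Pz)_i/\lambda]\,[\Psi(z)-y],$$
where $\Psi$ does not depend on $y$ and is locally Lipschitz where $(Pz)_i\ne0$. By the area formula (Ref. 22), the average over $y$ of the sum in (16), restricted to this part of the domain, is the integral of
$$f\,|\det\Psi'|\,\varphi_1(\Psi)=f\,|\Delta|\,|(Pz)_i/\lambda|^{-n}\varphi_1(\Psi),$$
evaluated at $y=\Psi(z)$. The last two factors form the conditional density of $\Phi(z)$ at zero. Averaging over the other columns proves (16).

By (16), almost surely $D(z)$ exists and $\Delta(z)\ne0$ at every zero. Each zero is then isolated and has index $\operatorname{sign}\Delta(z)$. On $\mathcal A$, the indices add up to one. It remains to show that $EN_-\le C\exp(-cn)$, where $N_-$ is the number of zeros in $Z$ with $\Delta<0$.

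*Step 3. Size of the Determinant.* Fix $z\in Z$ at which $D=D(z)$ exists, and let $d_1,\dots,d_n$ be the eigenvalues of $D$. Write $E_z$ and $\Pr_z$ for expectation and probability given $\Phi(z)=0$. This condition prescribes $Gx=(z-b)/r$, a vector of norm at most $3\sqrt n$. It does not affect the restriction of $G$ to $x^\perp$.

Expansion along the direction $x$ gives $\Delta=v^T(x-DGx/\lambda)$, where the cofactor vector $v$ depends only on that restriction. By the Cauchy–Schwarz inequality,
$$E_z\Delta^2\le(1+9n)\,E\big[(v^Tx)^2+\|Dv\|^2/\lambda^2\big]=(1+9n)\,E\Delta^2.$$
To compute the last expectation, diagonalize $D$ and expand $\Delta$ in principal minors of $G$. Distinct principal minors are orthogonal, and one of order $j$ has second moment $j!$. Hence,
$$E\Delta^2=\sum_{j=0}^n j!\,\sigma_j/\lambda^{2j},$$
where $\sigma_j$ is the $j$th elementary symmetric function of $d_1^2,\dots,d_n^2$. For $s\ge1$, define
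$$J_s(z)=\exp[-(s^2-1)\lambda^2/2]\prod_i[1+(s-1)d_i],$$
and put $s_j=(1+j/\lambda^2)^{1/2}$. We have
$$j!\le3\sqrt n\,j^je^{-j},\qquad j^j\sigma_j/\lambda^{2j}\le\prod_i(1+jd_i^2/\lambda^2),$$
and $1+(s^2-1)d^2\le[1+(s-1)d]^2$ for $0\le d\le1$. The $j$th term of the sum is therefore at most $3\sqrt n\,J_{s_j}^2$. Consequently,
$$(E_z\Delta^2)^{1/2}\le6n\sum_{j=0}^nJ_{s_j}(z). \tag{17}$$

*Step 4. Integration.* For $s\ge1$, the mapping $z\mapsto z'=sPz+Qz$ is a Lipschitz bijection with Jacobian $\prod_i[1+(s-1)d_i]$. Moreover,
$$\|z'-b\|^2/r^2=\|z-b\|^2/r^2+(s^2-1)\lambda^2-2(s-1)\lambda\beta.$$
Changing variables and using $\beta\ge\varepsilon\lambda/4$, we obtain
$$\int_Z\varphi_r(z-b)J_s\,dz\le e^{-(s-1)\varepsilon\lambda^2/4}\int\sup_{r_1\le r\le r_2}\varphi_r(z'-b)\,dz'\le Cn\,e^{-(s-1)\varepsilon\lambda^2/4}. \tag{18}$$
For the last inequality, cover $[r_1,r_2]$ by $Cn$ intervals of the form $[r'e^{-1/n},r']$. On each of them, $\varphi_r\le e\varphi_{r'}$.

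Put $s_*=1+\varepsilon/24$, and let $Z_1$ be the part of $Z$ on which $\operatorname{tr}D\ge\lambda^2/s_*$. On $Z_1$, for $1\le s\le s_*$,
$$\frac{\partial}{\partial s}\log J_s\ge\lambda^2(s_*^{-2}-s_*)\ge-3(s_*-1)\lambda^2=-\varepsilon\lambda^2/8.$$
Hence, $J_s\le J_{s_*}\exp[(s_*-1)\varepsilon\lambda^2/8]$ there. Apply (18) at $s_*$ for the terms of (17) with $s_j\le s_*$, and at $s_j$ for the others. By (16), the contribution of $Z_1$ to $EN_-$ is at most
$$Cn^3\exp(-\varepsilon^2\lambda^2/192).$$

*Step 5. Sign of the Determinant.* Let $z\in Z\setminus Z_1$. Differentiating the identity $P(sPz+s'Qz)=sPz$ at $s=s'=1$ gives $Dx=x$ and $Dz=Pz$. Given $\Phi(z)=0$, it follows that
$$(I-DG/\lambda)x=x-D(z-b)/(\lambda r)=Db/(\lambda r).$$
This vector has norm at most $1+3/\sqrt\kappa$, and its component along $x$ is $\beta/\lambda$. In an orthonormal basis beginning with $x$, we thus have $D=\operatorname{diag}(1,D_0)$ and
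$$I-DG/\lambda=\begin{pmatrix}\beta/\lambda&-h_0^T/\lambda\\ p&L\end{pmatrix},\qquad L=I-D_0G_0/\lambda.$$
Here, $p$ is nonrandom with $\|p\|\le C$, while $h_0$ and $G_0$ are independent and standard Gaussian.

By Lemma 4.1 with $\chi^2=1/s_*$, we have $\det L>0$ and $\|L^{-1}\|\le C$ outside an event of probability $C\exp(-cn)$. For such $L$,
$$\Delta=(\det L)(\beta+h_0^TL^{-1}p)/\lambda,$$
and $h_0^TL^{-1}p$ is a centered normal variable of bounded variance. Since $\beta\ge\varepsilon\sqrt{\kappa n}/4$, we obtain $\Pr_z\{\Delta<0\}\le C\exp(-cn)$, uniformly in $z$.

By the Cauchy–Schwarz inequality and (16)–(18), the contribution of $Z\setminus Z_1$ to $EN_-$ is at most $Cn^3\exp(-cn/2)$. Together with Step 4, this proves the theorem. $\square$

A self-dual cone has $K^\circ=-K$, so $\delta=n/2$ by (1), and it is $(1/4)$-oriented by Lemma 3.1. Theorems 3.2 and 4.1 therefore give a counterpart, without any monotonicity, of the exclusive alternative in Ref. 5, Theorem 3.8.

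**Corollary 4.1.** Let $K\subset R^n$ be self-dual, and let $b$ be as in Theorem 4.1(a). Fix $\varepsilon\in(0,1)$ and $\lambda\ge0$ with $|\lambda-\sqrt{n/2}|\ge\varepsilon\sqrt{n/2}$. With probability at least $1-C\exp(-cn)$, exactly one of the following holds:

(A1) $\lambda>\sqrt{n/2}$, and problem (15) has a unique solution and no exceptional family;

(A2) $\lambda<\sqrt{n/2}$, and problem (15) has an exceptional family and no solution.

This covers linear, second-order cone, and semidefinite complementarity problems, with $n$ the dimension of the underlying space. The condition $b^Tm\ge0$ means $\sum_ib_i\ge0$ for the orthant and $\operatorname{tr}b\ge0$ for the semidefinite cone. Some restriction on $b$ is needed in (A2), since the origin solves (15) whenever $b\in K^\circ$.

**Remark 4.1.** The expected number of solutions does not reveal the threshold. Let $K=R^n_+$, and let $b$ be Gaussian. For every diagonal sign matrix $S$, the pair $(SGS,Sb)$ has the same distribution as $(G,b)$. By a classical sign-invariance argument (compare Ref. 23), each of the $2^n$ complementary bases is feasible with probability $2^{-n}$. Thus, the expected number of solutions equals one for every $\lambda$. Below the window, this expectation comes entirely from an exponentially rare set of instances.

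## 5. Conclusions

For large Gaussian problems with $\lambda\ge0$ and an oriented recession cone, the absence of an exceptional family is, with high probability and outside a narrow window, necessary and sufficient for solvability with every constant term. The threshold depends on the feasible set only through the statistical dimension of its recession cone. On the orthant, it lies strictly beyond the reach of the classical hypotheses examined in Ref. 5.

We have not determined the true width of the transition window, and our proofs require independent Gaussian entries. It remains to be seen whether the cone spectrum also concentrates at one point for correlated or non-Gaussian matrices, and how far the orientation condition can be weakened.
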